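\documentclass[12pt,a4paper]{article}

\usepackage{amsmath, amssymb}
\usepackage{appendix}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[top=3.5cm, left=3cm, right=3cm]{geometry}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\counterwithin*{equation}{section}

\begin{document}

\title{Consent and the Formation of Global Free Trade:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Okada and Shirata (2021) on the sequential formation of a free trade agreement (FTA) in a symmetric, linear competing importers model with $n\ge 3$ countries.
If accession needs no consent, global free trade is the unique subgame perfect equilibrium outcome.
If it needs the consent of incumbents, who vote sincerely and accept when indifferent, the unique outcome is an FTA of the first $m^*<n$ countries.
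The proof factors a member's gain over global free trade into a parabola and a slowly decreasing weight.
It also shows that $m^*=(n+1)/2$ for every odd $n$ and $m^*\in\{n/2,\,n/2+1\}$ for every even $n$, which sharpens the original estimate for large $n$.
\end{abstract}

\section{Introduction}

Trade agreements typically start with a few countries and grow by accession.
Advocates of open regionalism hope that this growth will end in global free trade (Bergsten 1997).
Whether it does may depend on the right of existing members to turn an applicant away.

Okada and Shirata (2021) make this point precise in a symmetric, linear competing importers model with $n\ge3$ countries, which decide one after another whether to join a free trade agreement (FTA).
Their main result, stated as their Theorems~4.5--4.7, has two sides.
Without a consent requirement, all countries join in every subgame perfect equilibrium (SPE).
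With it, exactly the first $m^*$ countries join, provided that incumbents vote sincerely and accept when indifferent.
Here $m^*$ is the size that maximizes a member's welfare.
It is less than $n$, and it is within one of $n/2$ when $n$ is sufficiently large.
Their proof expands welfare as a polynomial in all tariffs, and then establishes each comparison by its own computation.
Five of the computations are placed in a supplement.

This paper proves the whole result from the primitives of the model, using two observations.
The first is that a country's welfare equals the \emph{world} surplus from its export good, plus what it earns from others' goods, minus what others earn from its good.
The last two terms cancel between countries of the same status.
The second is that a member's gain over global free trade, per outsider, is a quadratic in a single tariff.
Locating one root of this quadratic shows that, in an FTA of size $m$, the gain is
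\[
(n-m)(m-\theta)\times(\text{a positive weight that decreases slowly in } m),
\qquad 1<\theta<2.
\]
The sign of the parabola explains why countries want to join, and its vertex explains where incumbents close the door.
No limit is taken, so we locate $m^*$ for every $n$: it is $(n+1)/2$ if $n$ is odd, and $n/2$ or $n/2+1$ if $n$ is even.

The model, the game and the theorem are those of Okada and Shirata (2021), and we know of no proof for general $n$ other than theirs.
The economy goes back to Horn et al.\ (2010) and Missios et al.\ (2016).
The latter study, for three countries, the incentive of two members to exclude the third, and our Theorem~4.1 gives an $n$-country form of this incentive.
The equilibrium tariffs, which we rederive, appear in Saggi et al.\ (2018) and in Okada and Shirata (2021).
Our first observation applies the familiar principle that terms-of-trade gains are transfers, which offset each other between symmetric countries (see Bagwell and Staiger 1999).
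Accession rules were compared earlier by Yi (1996) for customs unions, and by Seidmann (2009) for three countries with transfers.
What we add is the factorization, the short proof that it gives, and the sharper location of $m^*$.

Section~2 describes the economy, and Section~3 solves the tariff game.
Section~4 states the welfare comparisons and the main theorem.
Section~5 gives an example, Section~6 compares the two proofs, and Section~7 concludes.
The Appendices contain all proofs in full.

\section{The Economy}

There are $n\ge 2$ countries, $n$ non-numeraire goods and a numeraire.
Utility is quasi-linear and separable across goods.
Fix $a>0$ and $\lambda>0$, and write
\[
D=2n+\lambda .
\]
At domestic price $q$, a country demands $a-q$ units of a good and supplies $q$ units, except that country $j$ supplies $(1+\lambda)q$ units of good $j$.
Thus country $j$ exports good $j$, and the other countries compete to import it.

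Country $i$ levies a tariff $t_{ij}\ge0$ on good $j$.
Put $t_{jj}=0$ and $T_j=\sum_i t_{ij}$.
If good $j$ costs $p_j$ in country $j$, it costs $p_j+t_{ij}$ in country $i$.%
\footnote{Like Okada and Shirata (2021), we set prohibitive tariffs aside and use this relation at every tariff profile.}
Market clearing requires $\sum_i(a-2p_j-2t_{ij})=\lambda p_j$, that is,
\begin{equation}
Dp_j=na-2T_j .
\label{eq:price}
\end{equation}

Let $w_{ij}$ be the sum of country $i$'s consumer surplus, producer surplus and tariff revenue from good $j$.
With $v(q)=\frac12(a-q)^2+\frac12q^2$, we have
\[
w_{ij}=v(p_j+t_{ij})+t_{ij}(a-2p_j-2t_{ij})\quad(i\ne j),
\qquad
w_{jj}=v(p_j)+\tfrac{\lambda}{2}p_j^2 .
\]
The \emph{welfare} of country $i$ is the row sum $W_i=\sum_j w_{ij}$.
The \emph{world surplus} from good $j$ is the column sum $S_j=\sum_i w_{ij}$.

\vspace{2ex}
\noindent\textbf{Lemma 2.1.}
Let $W^*=na^2(n+\lambda)/(2D)$. At every tariff profile,
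\begin{equation}
w_{ij}=v(p_j)-t_{ij}^2\quad(i\neq j),
\qquad
S_j=W^*-\sum_i t_{ij}^2+\frac{2}{D}T_j^2 .
\label{eq:surplus}
\end{equation}

Under global free trade every column sums to $W^*$.
By symmetry, $W^*$ is then also the welfare of each country.

\section{The Non-cooperative Tariff Game}

Suppose that there is one FTA, with $m$ participants, $1\le m\le n$.
The case $m=1$ amounts to having no agreement.
Tariffs between participants are zero.
All other tariffs $t_{ij}$, $i\ne j$, are called \emph{unconstrained}.
Countries choose them simultaneously, each to maximize its own welfare.
Define
\begin{equation}
b=\frac{D^2}{4}-1>0,
\qquad
\tau_x=\frac{a\lambda}{D^2-4(n-x)}\quad\text{for real }x\ge1 .
\label{eq:tau}
\end{equation}
Since $D>2n$, the function $\tau_x$ is positive and strictly decreasing in $x$.

\vspace{2ex}
\noindent\textbf{Lemma 3.1.}
The tariff game has a unique Nash equilibrium.
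In it, an unconstrained tariff $t_{ij}$ equals $\tau_m$ if $j$ is a participant and $\tau_1$ if $j$ is not, and the country that levies it obtains
\begin{equation}
w_{ij}=\frac{a^2}{4}+b\,t_{ij}^2 .
\label{eq:importer}
\end{equation}

As the FTA grows, non-participants lower their tariffs on its members and earn less from the members' goods.
This reflects the external trade diversion studied by Missios et al.\ (2016) and Saggi et al.\ (2018).

\section{Free Trade Agreements}

The formation game under the \emph{open-access rule with consent} runs as follows, with all past actions observed.
\begin{enumerate}
\item Countries move once each in a fixed order, and either apply to the FTA or decline.
\item The first applicant is admitted automatically. Each later applicant is admitted if and only if all incumbents accept it in a simultaneous vote, held before the next country moves.
\item After the last move, the tariff game is played.
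\end{enumerate}
Under the \emph{open-access rule without consent}, every applicant is admitted.

We keep the voting conventions of Okada and Shirata (2021) and include them in the term SPE.
An incumbent votes sincerely, that is, for the alternative with the higher continuation welfare, since the opposite vote is weakly dominated at that stage.
When indifferent, it accepts.%
\footnote{They introduce this tie-breaking rule in the proof of their Theorem~4.5, together with the choice of $m^*$ as the largest maximizer.}

Let $W_p^m$ $(1\le m\le n)$ and $W_{np}^m$ $(1\le m<n)$ be the equilibrium welfare of a participant and of a non-participant when the FTA has size $m$.
If nobody joins, every country gets $W_{np}^1$.
Put
\begin{equation}
L_m=\Bigl(1-\frac{2(n-m)}{D}\Bigr)\tau_m^2,
\qquad\text{so that}\qquad 0<L_m\le\tau_m^2 .
\label{eq:loss}
\end{equation}

\noindent\textbf{Lemma 4.1.}
The equilibrium welfare levels satisfy
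\begin{align}
W_p^m-W^*&=(n-m)\bigl[\,b(\tau_1^2-\tau_m^2)-L_m\bigr],
\label{eq:Wp}\\
W_{np}^m-W^*&=-m\,b(\tau_1^2-\tau_m^2)-(n-1)L_1 .
\label{eq:Wnp}
\end{align}

It is as if each country bore the deadweight loss in its own export market, and each non-participant paid $b(\tau_1^2-\tau_m^2)$ to each participant.
The bracket in \eqref{eq:Wp} turns out to be a quadratic in $\tau_m$, and factoring it gives the key lemma.

\vspace{2ex}
\noindent\textbf{Lemma 4.2.}
There are constants $C>0$, $c>0$ and $\theta\in(1,2)$, independent of $m$, such that
\begin{equation}
W_p^m-W^*=C\,(n-m)(m-\theta)\,\tau_m(\tau_m+c)
\qquad(1\le m\le n).
\label{eq:factor}
\end{equation}

The signs of \eqref{eq:Wnp} and \eqref{eq:factor} give the first welfare comparison.

\vspace{2ex}
\noindent\textbf{Theorem 4.1.}
\begin{enumerate}[(i)]
\item $W_{np}^m<W^*$ for $1\le m<n$, and $W_{np}^m$ is strictly decreasing in $m$.
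\item $W_p^m\ge W^*$ for $2\le m\le n$, with equality only at $m=n$.
\end{enumerate}

Thus a country would rather be inside any FTA with at least two members than outside any FTA.
In particular, $W_p^{m+1}>W_{np}^m$.
The second comparison comes from the shape of the parabola in \eqref{eq:factor}.
Let $m^*$ be the largest maximizer of $W_p^m$.

\vspace{2ex}
\noindent\textbf{Theorem 4.2.}
For $1\le m<n$,
\[
W_p^{m+1}>W_p^m\ \text{ if } 2m<n,
\qquad
W_p^{m+1}<W_p^m\ \text{ if } 2m>n .
\]
Hence $W_p^m$ is nondecreasing up to $m^*$ and strictly decreasing from $m^*$ on, and
\[
m^*=\frac{n+1}{2}\ \text{ for odd } n,
\qquad
m^*\in\Bigl\{\frac n2,\ \frac n2+1\Bigr\}\ \text{ for even } n .
\]
Moreover, $m^*\ge2$, and $m^*<n$ whenever $n\ge3$.
\vspace{2ex}

These two comparisons decide the game under both rules, and we arrive at the main theorem.

\vspace{2ex}
\noindent\textbf{Theorem 4.3.}
Let $n\ge2$, $a>0$ and $\lambda>0$, and fix any order of moves.
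\begin{enumerate}[(i)]
\item Under the open-access rule with consent and the voting conventions above, there is a unique SPE outcome. Its FTA consists of the first $m^*$ countries. For $n\ge3$, this FTA is not global.
\item Under the open-access rule without consent, the unique SPE outcome is global free trade.
\end{enumerate}

\section{A Numerical Example}

Take the parameters $(n,a,\lambda)=(8,12,36)$ used by Okada and Shirata (2021).
Then $D=52$, $b=675$, $\tau_m=108/(668+m)$ and $W_p^8=W^*\approx487.385$.
Table~1 evaluates Lemma~4.1, and the welfare levels agree with those that they report.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|cccc}
\toprule
$m$ & $b(\tau_1^2-\tau_m^2)$ & $L_m$ & $W_p^m$ & $W_{np}^m$\\
\midrule
1 & 0      & 0.0190 & 487.251 & 487.251\\
2 & 0.0525 & 0.0200 & 487.580 & 487.146\\
3 & 0.1047 & 0.0209 & 487.804 & 486.937\\
4 & 0.1567 & 0.0219 & 487.924 & 486.624\\
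5 & 0.2085 & 0.0228 & 487.942 & 486.209\\
6 & 0.2600 & 0.0237 & 487.857 & 485.691\\
7 & 0.3113 & 0.0246 & 487.671 & 485.072\\
\bottomrule
\end{tabular}
\caption{The terms of Lemma~4.1 at $(n,a,\lambda)=(8,12,36)$, rounded.}
\end{table}

Here $m^*=5=n/2+1$.
If $\lambda$ is lowered to $2$, then $W_p^4-W^*\approx0.1472$ and $W_p^5-W^*\approx0.1458$, so $m^*=4=n/2$.
Neither of the two values in Theorem~4.2 can therefore be dropped.

\section{Discussion}

\subsection{Comparison with the Original Proof}

Table~2 shows where each step of Okada and Shirata (2021) is replaced.%
\footnote{Their supplement is offered on request, and we have not consulted it. The labels S.4--S.8 and their roles are taken from the paper itself.}
Their four welfare comparisons are proved separately.
Here all four are read from \eqref{eq:Wnp} and \eqref{eq:factor}, and an exporter's equilibrium surplus from its own good is never computed.

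\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Claim & Okada and Shirata (2021) & This paper\\
\midrule
Welfare formulas & Lemmas 4.1, 4.2; S.4, S.5 & Lemma 4.1\\
$W_p^{m+1}>W_{np}^m$ & Theorem 4.3; S.6 & Theorem 4.1\\
$W_{np}^m$ decreases & Theorem 4.4; S.7 & Theorem 4.1\\
$m^*<n$ for $n\ge 3$ & Theorem 4.6 & Theorem 4.1 or 4.2\\
Location of $m^*$ & Theorem 4.6; S.8 (large $n$) & Theorem 4.2 (all $n$)\\
SPE outcomes & Theorems 4.5, 4.7 & Theorem 4.3\\
\bottomrule
\end{tabular}
\caption{The correspondence between the two proofs.}
\end{table}

To locate $m^*$, they differentiate welfare with respect to $m/n$ and let $n\to\infty$.
Accuracy to within one country then depends on the size of a remainder term.
Comparing adjacent integers avoids this issue.
It also eliminates two of their candidates, $n/2-1$ and $(n-1)/2$.

\subsection{The Role of the Assumptions}

Two restrictions in Theorem~4.3(i) are present in the original proofs as well, and both are needed.
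If $n=2$, then $m^*=2$ and the FTA is global under either rule.
If indifferent incumbents may reject, the identity of the members is not determined.
For example, when $n=3$, the first country does equally well by rejecting the second and admitting the third.
Part~(ii) uses no tie-breaking rule.

\section{Conclusion}

In the symmetric, linear competing importers model, welfare under global free trade separates the members of an FTA from outsiders, and members' welfare peaks when about half of the world has joined.
The first fact drives accession, and the second stops it when consent is required.
Both follow from an accounting identity and the factorization of one quadratic.
The identity itself needs neither symmetry nor linearity, so it may be of use in richer models.

\newpage
\appendixpage

\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

\section{Proof of Lemma 2.1}

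The first formula follows from $v(p+t)=v(p)-(a-2p)t+t^2$.
Summing it over importers and adding $w_{jj}$ gives
\[
S_j+\sum_i t_{ij}^2=nv(p_j)+\frac\lambda2p_j^2
=\frac{na^2}{2}-nap_j+\frac D2p_j^2
=W^*+\frac{(na-Dp_j)^2}{2D}.
\]
By \eqref{eq:price}, the last term is $2T_j^2/D$.
Q.E.D.

\section{Proof of Lemma 3.1}

The tariff $t_{ij}$ enters $W_i$ only through $w_{ij}$, so each good can be treated separately.
By \eqref{eq:price} and \eqref{eq:surplus},
\[
\frac{\partial w_{ij}}{\partial t_{ij}}=\frac2D(a-2p_j)-2t_{ij},
\qquad
a-2p_j=\frac{a\lambda+4T_j}{D}.
\]
The derivative is positive at $t_{ij}=0$ and has slope $8/D^2-2<0$ in $t_{ij}$.
So a profile is an equilibrium if and only if $Dt_{ij}=a-2p_j$ for every unconstrained tariff.

If there are $k\ge 1$ unconstrained tariffs on good $j$, this says that they share a value $t$ with $D^2t=a\lambda+4kt$, that is, $t=\tau_{n-k}$.
Here $k=n-m$ if $j$ is a participant, and $k=n-1$ otherwise.
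Finally, $v(p_j)=\frac14a^2+\frac14(a-2p_j)^2=\frac14a^2+\frac14D^2t^2$, so \eqref{eq:surplus} gives \eqref{eq:importer}.
Q.E.D.

\section{Proof of Lemma 4.1}

Comparing row $i$ with column $i$, we have
\[
W_i=S_i+\sum_{j\ne i}(w_{ij}-w_{ji}).
\]
By \eqref{eq:surplus} and Lemma~3.1, $S_i=W^*-(n-m)L_m$ for a participant, and $S_i=W^*-(n-1)L_1$ for a non-participant.
If $i$ and $j$ are both participants or both non-participants, then $w_{ij}=w_{ji}$ by symmetry.
If $i$ is a participant and $j$ is not, then $t_{ij}=\tau_1$ and $t_{ji}=\tau_m$, so \eqref{eq:importer} gives $w_{ij}-w_{ji}=b(\tau_1^2-\tau_m^2)$.
A participant belongs to $n-m$ such pairs, and a non-participant to $m$.
Q.E.D.

\section{Proof of Lemma 4.2}

By \eqref{eq:tau}, $4(n-m)\tau_m=D^2\tau_m-a\lambda$, so $L_m=(1-\frac D2)\tau_m^2+\frac{a\lambda}{2D}\tau_m$.
The bracket in \eqref{eq:Wp} is therefore $H(\tau_m)$, where
\[
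H(z)=b\tau_1^2-\frac{a\lambda}{2D}\,z-\frac{D(D-2)}{4}\,z^2 .
\]
We have $H(\tau_1)=-L_1<0$.
On the other hand,
\[
\frac{\tau_1}{\tau_2}=1+\frac{4}{D^2-4(n-1)}\ge1+\frac1b ,
\]
so $b(\tau_1^2-\tau_2^2)>2\tau_2^2>L_2$ by \eqref{eq:loss}, which means $H(\tau_2)>0$.
Hence $H$ has a root $\tau_\theta$ with $1<\theta<2$, and
\[
H(z)=\frac{D(D-2)}4(\tau_\theta-z)(z+c),
\]
where $c>0$ because $H(0)>0$.
Since $\tau_\theta-\tau_m=4(m-\theta)\tau_\theta\tau_m/(a\lambda)$, we obtain \eqref{eq:factor} with $C=D(D-2)\tau_\theta/(a\lambda)$.
Q.E.D.

\section{Proof of Theorem 4.1}

In \eqref{eq:Wnp}, $L_1$ is positive, and $\tau_1^2-\tau_m^2$ is nonnegative and strictly increasing in $m$.
This gives (i).
In \eqref{eq:factor}, every factor is positive for $2\le m<n$, and the product vanishes at $m=n$.
This gives (ii).
Q.E.D.

\section{Proof of Theorem 4.2}

Write \eqref{eq:factor} as $W_p^m-W^*=CP_mg_m$, with $P_m=(n-m)(m-\theta)$ and $g_m=\tau_m(\tau_m+c)$.
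The weight $g_m$ is positive and decreasing, and
\[
P_{m+1}-P_m=(n-2m)+(\theta-1),\qquad 0<\theta-1<1 .
\]

If $2m>n$, then $P_m>P_{m+1}\ge0$, so $P_mg_m>P_{m+1}g_{m+1}$.

If $2m<n$, then $P_{m+1}-P_m>1$.
Also $2\le m+1<n$, so $0<P_{m+1}\le(n-\theta)^2/4<(n-1)^2/4$.
The denominator in \eqref{eq:tau} exceeds $4(n-1)^2$, so $\tau_{m+1}/\tau_m>1-1/(n-1)^2$.
Using $c>0$, we get
\[
\frac{g_{m+1}}{g_m}\ge\Bigl(\frac{\tau_{m+1}}{\tau_m}\Bigr)^2
>1-\frac{2}{(n-1)^2}
>1-\frac{1}{P_{m+1}}
>\frac{P_m}{P_{m+1}} ,
\]
and thus $P_{m+1}g_{m+1}>P_mg_m$.

The only comparison left open is the one at $2m=n$.
This gives the stated shape of $W_p^m$ and the values of $m^*$, which are less than $n$ for $n\ge3$.
Finally, $m^*\ge2$ because $P_1<0=P_n$.
Q.E.D.

\section{Proof of Theorem 4.3}

The tariff game has a unique equilibrium, and sincere voting is an equilibrium of each vote.
Backward induction therefore yields an SPE.

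Let $M=m^*$ under the rule with consent, and $M=n$ under the rule without consent.
In both cases $M\ge2$.
Say that a subgame starts at $(m,r)$ if there are $m$ incumbents and $r$ countries have yet to move, so that $m+r\le n$.

\vspace{1ex}
\noindent\textit{Claim.}
Let $(m,r)\ne(0,1)$. In every SPE of a subgame starting at $(m,r)$, nobody else joins if $m\ge M$, and exactly the next $\min\{r,M-m\}$ countries join if $m<M$.
\vspace{1ex}

We use induction on $r$. The case $r=0$ is trivial, so let $r\ge1$.

\vspace{1ex}
\noindent\textit{Case 1: $m\ge M$.}
Then $M<n$, so consent is required.
By induction, the final size is $m+1$ if the current mover is admitted, and $m$ if it is not.
Since $W_p^{m+1}<W_p^m$ by Theorem~4.2, an application is rejected, and nobody else joins.

\vspace{1ex}
\noindent\textit{Case 2: $m<M$.}
By induction, admitting the mover leads to the final size $s=\min\{m+r,M\}\ge2$.
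If there is a vote, then $m\ge1$, and by induction rejection leads to the size $\min\{m+r-1,M\}\le s\le m^*$.
As welfare is nondecreasing up to $m^*$, all incumbents accept.
So under either rule the mover obtains $W_p^s\ge W^*$ by applying (Theorem~4.1(ii)).
By declining it stays outside for good and obtains less than $W^*$, whatever happens later (Theorem~4.1(i)).
Hence it applies and is admitted, and the claim at $(m+1,r-1)$ completes the step.

\vspace{1ex}
The claim at $(0,n)$ says that exactly the first $M$ countries join.
By Theorem~4.2, $m^*<n$ for $n\ge3$.
Q.E.D.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bagwell, K. and R. W. Staiger (1999). An economic theory of GATT. \emph{American Economic Review} 89, 215--248.

\item Bergsten, C. F. (1997). Open regionalism. \emph{The World Economy} 20, 545--565.

\item Horn, H., G. Maggi and R. W. Staiger (2010). Trade agreements as endogenously incomplete contracts. \emph{American Economic Review} 100, 394--419.

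\item Missios, P., K. Saggi and H. M. Yildiz (2016). External trade diversion, exclusion incentives and the nature of preferential trade agreements. \emph{Journal of International Economics} 99, 105--119.

\item Okada, A. and Y. Shirata (2021). The formation of global free trade agreement. arXiv:2103.16118.

\item Saggi, K., A. Stoyanov and H. M. Yildiz (2018). Do free trade agreements affect tariffs of nonmember countries? A theoretical and empirical investigation. \emph{American Economic Journal: Applied Economics} 10(3), 128--170.

\item Seidmann, D. J. (2009). Preferential trading arrangements as strategic positioning. \emph{Journal of International Economics} 79, 143--159.

\item Yi, S.-S. (1996). Endogenous formation of customs unions under imperfect competition: open regionalism is good. \emph{Journal of International Economics} 41, 153--177.
\end{list}

\end{document}
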